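# A SHORT PROOF OF THE FULL-RANK ERROR BOUND FOR GENERALIZED NASH EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Izmailov and Solodov showed that, under a full row rank condition, the natural residual of the Karush–Kuhn–Tucker system of a smooth generalized Nash equilibrium problem with shared constraints locally bounds the distance to the solution set of that system. Their proof splits the system into branches and applies an error bound to each. We prove the same theorem, under the same assumptions, without branches and without invoking any other error bound. Quantities not exceeding the residual are rounded to zero, and the rounded values are attained at a nearby point by the contraction principle. When the second derivatives of the data are also locally Lipschitz-continuous, the same construction gives a direct proof of their theorem on local quadratic convergence of the LP-Newton method.

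## 1 Introduction

We study the generalized Nash equilibrium problem (GNEP) in which two players, controlling $x^1\in\mathbb R^{n_1}$ and $x^2\in\mathbb R^{n_2}$, share their constraints:

$$
\begin{array}{ll}
\text{minimize}_{x^1}\ \ f_1(x) & \qquad \text{minimize}_{x^2}\ \ f_2(x)\\
\text{subject to}\ \ g(x)\le 0, & \qquad \text{subject to}\ \ g(x)\le 0.
\end{array}
\tag{1.1}
$$

Here $x=(x^1,x^2)$, the functions $f_1$ and $f_2$ are real-valued, and $g$ takes values in $\mathbb R^m$. For background, see the surveys [6, 8].

Let $L_j(x,\mu^j)=f_j(x)+\langle\mu^j,g(x)\rangle$ be the Lagrangian of player $j$, and write $u=(x,\mu^1,\mu^2)$. The Karush–Kuhn–Tucker (KKT) conditions of the two players form the system

$$
F(u)=0,\qquad g(x)\le0,\qquad \mu^j\ge0,\quad \langle\mu^j,g(x)\rangle=0,\quad j=1,2,
\tag{1.2}
$$

with solution set $\bar U$ and natural residual $\Phi$, where

$$
F(u)=\begin{pmatrix}\dfrac{\partial L_1}{\partial x^1}(x,\mu^1)\\[2ex] \dfrac{\partial L_2}{\partial x^2}(x,\mu^2)\end{pmatrix},
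\qquad
\Phi(u)=\begin{pmatrix}F(u)\\ \min\{\mu^1,-g(x)\}\\ \min\{\mu^2,-g(x)\}\end{pmatrix}.
$$

The question is whether $\operatorname{dist}(u,\bar U)=O(\|\Phi(u)\|)$ near a given solution. Each $g_i$ occurs in two complementarity pairs, so solutions are typically nonisolated. For the same reason, the linear independence condition customary for complementarity constraints fails as soon as some $g_i$ is active.

Facchinei, Fischer and Piccialli [5] obtained error bounds for quadratic games with linear constraints, and for nonlinear games under strict complementarity and a regularity assumption. Izmailov and Solodov [10, Theorem 3.1] dispensed with strict complementarity: apart from smoothness, they require only that one matrix have full row rank. Independently, Dreves, Facchinei, Fischer and Herrich [2] proved a related bound for a smooth residual, under a condition which is stronger in the present setting (see [10, Remark 4.2]).

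The proof in [10] lists the branches of (1.2), one for each way of resolving the degenerate complementarity pairs, and removes the redundant relations from each. It then checks linear independence on each branch, invokes the error bound for regular systems of equations and inequalities (cf. [12]), and reassembles the estimates by a separate lemma. Later work of Fischer, Herrich, Izmailov and Solodov [7], and of Xu and Ye [13] on general disjunctive systems, also proceeds by decomposition.

We give a proof of [10, Theorem 3.1], with its assumptions unchanged, that needs no decomposition. Put $\rho=\|\Phi(u)\|_\infty$. All the numbers $\mu_i^j$ and $-g_i(x)$ are at least $-\rho$, and every complementarity pair has a member that is at most $\rho$. Hence, replacing by zero those numbers that are at most $\rho$ restores all the sign and complementarity conditions at once. The repetition of $g_i$ is harmless, because a number is rounded in the same way wherever it occurs. What remains is to solve one smooth equation with surjective derivative. The only outside tools are the mean-value theorem and the contraction principle.

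Two ingredients are borrowed. Solving that equation by iterating with a right inverse is the classical argument of Lyusternik [11] and Graves [9]; see also [1]. Comparing constraint values with a residual-based threshold is familiar from the active-set identification of Facchinei, Fischer and Kanzow [4]. There an error bound is used to justify the threshold, whereas here the threshold produces the error bound. Our contribution is the resulting proof; Theorems 3.1 and 4.1 themselves are due to Izmailov and Solodov. We do not treat the variants under other constraint qualifications discussed in [7, 10].

Section 2 contains the rounding lemma, and Section 3 deduces the error bound. Section 4, which is not needed for the error bound, applies the lemma to the LP-Newton method.

Throughout, $\|\cdot\|$ is the maximum norm or the operator norm it induces; other norms would change only the constants. Balls are closed. Minima and inequalities of vectors are taken componentwise, and $z_K$ is the subvector of $z$ indexed by $K$.

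## 2 A rounding lemma for constraint systems

The lemma says that, under linear independence, all constraints that are nearly active at a point can be made exactly active by a proportionally small move.

**Lemma 2.1** *Let $W:\mathbb R^p\to\mathbb R^q$ be differentiable near $\bar u$, with $W'$ continuous at $\bar u$. Suppose that $W(\bar u)\ge0$, and that the components of $W$ vanishing at $\bar u$ have linearly independent gradients there.*

*Then there exist $c,\delta>0$ with the following property. If $\|u-\bar u\|\le\delta$, $0\le\rho\le\delta$, and $W_k(u)\ge-\rho$ for all $k$, then some $\hat u$ satisfies*

$$
\|\hat u-u\|\le c\rho,\qquad W(\hat u)\ge0,\qquad W_k(\hat u)=0\ \text{ whenever }\ W_k(u)\le\rho.
\tag{2.1}
$$

**Proof.** Let $T$ consist of the components of $W$ that vanish at $\bar u$. (If there are none, $\hat u=u$ works for small $\delta$.) Take a matrix $B$ with $T'(\bar u)B=I$, and set $c=2\|B\|$. Choose $\delta>0$ so small that on the ball $V$ of radius $(1+c)\delta$ about $\bar u$, the mapping $W$ is differentiable, $\|I-T'(\cdot)B\|\le1/2$, and the components of $W$ outside $T$ exceed $\delta$.

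Given $u$ and $\rho$, obtain $y$ from $T(u)$ by replacing with zero each entry that is at most $\rho$. These entries lie in $[-\rho,\rho]$, so $y\ge0$ and $\|y-T(u)\|\le\rho$. On the ball $\|w\|\le2\rho$, where $u+Bw\in V$, consider

$$
P(w)=w+y-T(u+Bw).
$$

We have $\|P(0)\|\le\rho$ and $\|P'(w)\|\le1/2$. By the mean-value theorem, $P$ is a contraction of this ball into itself, and so it has a fixed point $w$.

The point $\hat u=u+Bw$ satisfies $\|\hat u-u\|\le c\rho$ and $T(\hat u)=y$, which gives (2.1) for the components in $T$. The other components exceed $\delta\ge\rho$ at both $u$ and $\hat u$, so (2.1) holds for them too. ∎

## 3 The error bound for GNEP

For a solution $\bar u=(\bar x,\bar\mu^1,\bar\mu^2)$ of (1.2), set

$$
A=\{i\mid g_i(\bar x)=0\},\qquad A_+^j=\{i\in A\mid\bar\mu_i^j>0\},\quad j=1,2.
$$

The Jacobian at $\bar u$ of $(F,g_A)$ with respect to $(x^1,x^2,\mu^1_{A_+^1},\mu^2_{A_+^2})$ is

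$$
M=\begin{pmatrix}
\dfrac{\partial^2L_1}{\partial x^1\partial x^1}&\dfrac{\partial^2L_1}{\partial x^1\partial x^2}&\left(\dfrac{\partial g_{A_+^1}}{\partial x^1}\right)^{\mathrm T}&0\\[3ex]
\dfrac{\partial^2L_2}{\partial x^2\partial x^1}&\dfrac{\partial^2L_2}{\partial x^2\partial x^2}&0&\left(\dfrac{\partial g_{A_+^2}}{\partial x^2}\right)^{\mathrm T}\\[3ex]
\dfrac{\partial g_A}{\partial x^1}&\dfrac{\partial g_A}{\partial x^2}&0&0
\end{pmatrix},
$$

which is the matrix (3.6) of [10].

**Theorem 3.1** ([10, Theorem 3.1]) *Let $\bar u=(\bar x,\bar\mu^1,\bar\mu^2)$ solve (1.2). Suppose that $f_1$, $f_2$ and $g$ are twice differentiable near $\bar x$, that their second derivatives are continuous at $\bar x$, and that $M$ has full row rank.*

*Then there exists $c>0$ such that, for all $u$ close enough to $\bar u$,*

$$
\operatorname{dist}(u,\bar U)\le c\,\|\Phi(u)\|.
$$

**Proof.** List the functions occurring in (1.2), each of them once:

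$$
W(u)=\big(F(u),\,-g(x),\,\mu^1,\,\mu^2\big).
\tag{3.1}
$$

This mapping has the smoothness required in Lemma 2.1, and $W(\bar u)\ge0$. The components vanishing at $\bar u$ are those of $F$ and $-g_A$, and the multipliers $\mu_i^j$ with $i\notin A_+^j$. If these multipliers are placed last among the variables, the Jacobian of the vanishing components at $\bar u$ is, up to the signs of its rows,

$$
\begin{pmatrix}M&*\\0&I\end{pmatrix}.
$$

This matrix has full row rank, so the lemma applies.

Let $u$ be close to $\bar u$, so that $\rho=\|\Phi(u)\|$ is small. By the definition of $\Phi$,

$$
\|F(u)\|\le\rho,\qquad -\rho\le\min\{\mu_i^j,-g_i(x)\}\le\rho\quad\text{for all } i,j.
\tag{3.2}
$$

In particular, every entry of $W(u)$ is at least $-\rho$. Take $\hat u=(\hat x,\hat\mu^1,\hat\mu^2)$ satisfying (2.1). Then $g(\hat x)\le0$ and $\hat\mu^1,\hat\mu^2\ge0$. By (3.2) and the last property in (2.1), $F(\hat u)=0$, and for all $i,j$ at least one of $\hat\mu_i^j$ and $g_i(\hat x)$ is zero. Thus $\hat u\in\bar U$, and $\|\hat u-u\|\le c\|\Phi(u)\|$. ∎

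**Remark 3.1** The number of players has no role in this argument. It applies equally with more players and with individual constraints, provided that each distinct constraint is listed once in $W$ and that $W$ satisfies the hypotheses of Lemma 2.1.

The construction can be followed explicitly in a standard example, at a solution where strict complementarity fails.

**Example 3.1** ([6, Example 1.1], [10, Example 3.1]) Let $f_1(x)=(x^1-1)^2$, $f_2(x)=(x^2-1/2)^2$ and $g(x)=x^1+x^2-1$, and take $\bar u=(1,0,0,1)$. The components of $W$ vanishing at $\bar u$ are

$$
T(u)=\big(2(x^1-1)+\mu^1,\ \ 2x^2-1+\mu^2,\ \ 1-x^1-x^2,\ \ \mu^1\big).
$$

For $u$ near $\bar u$, the first three are at most $\rho=\|\Phi(u)\|$ in absolute value. Rounding gives $y=(0,0,0,s)$, where $s=\mu^1$ if $\mu^1>\rho$ and $s=0$ otherwise. The equation $T(\hat u)=y$ yields $\hat u=(1-s/2,\ s/2,\ s,\ 1-s)$, which solves (1.2).

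## 4 The LP-Newton method

In [10], the error bound is applied to the LP-Newton method of Facchinei, Fischer and Herrich [3] by verifying the four assumptions of the convergence theorem in [3]. Lemma 2.1 allows a direct argument, because the rounded point is a zero of every active smooth piece of the residual.

Introduce a slack variable $v\in\mathbb R^m$, write $z=(u,v)$ and $\bar z=(\bar u,-g(\bar x))$, and define

$$
\Psi(z)=\big(F(u),\ g(x)+v,\ \min\{\mu^1,v\},\ \min\{\mu^2,v\}\big).
$$

The zeros of $\Psi$ are the points $(u,-g(x))$ with $u\in\bar U$. Let $\Omega$ be either of the sets

$$
\{z\mid\mu^1\ge0,\ \mu^2\ge0,\ v\ge0\},\qquad\{z\mid\mu^1+v\ge0,\ \mu^2+v\ge0\}.
$$

(The manuscript of [10] prints $\mu^j-v$ in the second set. We read this as a misprint, since that set excludes $\bar z$ whenever a constraint is inactive.)

A *piece* of $\Psi$ is a mapping $\Theta$ obtained by replacing each scalar minimum with one of its two arguments. It is *active* at $z$ if $\Theta(z)=\Psi(z)$. Given $z^k\in\Omega$, the method picks any piece $\Theta$ active at $z^k$, and takes as $z^{k+1}$ the $z$-part of any solution of

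$$
\begin{array}{ll}
\text{minimize}_{(t,z)}&t\\
\text{subject to}&\|\Psi(z^k)+\Theta'(z^k)(z-z^k)\|\le t\|\Psi(z^k)\|^2,\\
&\|z-z^k\|\le t\|\Psi(z^k)\|,\qquad z\in\Omega.
\end{array}
\tag{4.1}
$$

If $\Psi(z^k)\ne0$, this problem is feasible (take $z=z^k$ and $t$ large) and has compact level sets, so it is solvable. If $\Psi(z^k)=0$, we set $z^{k+1}=z^k$.

**Theorem 4.1** ([10, Theorem 4.1]) *Let the assumptions of Theorem 3.1 hold, and let the second derivatives of $f_1$, $f_2$ and $g$ be Lipschitz-continuous near $\bar x$.*

*Then, for every $z^0\in\Omega$ close enough to $\bar z$, any sequence generated by (4.1) converges quadratically to a point $(u_*,-g(x_*))$ with $u_*\in\bar U$.*

**Proof.** Consider an iterate $z^k=(u,v)\in\Omega$ near $\bar z$, with $\rho=\|\Psi(z^k)\|>0$ and chosen piece $\Theta$. There are finitely many pieces, each with a Lipschitz-continuous derivative near $\bar z$. Hence, for $z$ near $\bar z$,

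$$
\|\Theta(z)-\Psi(z^k)-\Theta'(z^k)(z-z^k)\|=O(\|z-z^k\|^2).
\tag{4.2}
$$

Here and below, the constants do not depend on $z^k$ or $\Theta$.

The entries of $F(u)$, $\mu^1$, $\mu^2$ and $v$ are at least $-\rho$, and $\|g(x)+v\|\le\rho$. We can therefore apply Lemma 2.1 to the mapping (3.1), with $2\rho$ in place of $\rho$. For the resulting $\hat u$, put $\hat v=-g(\hat x)$ and $\hat z=(\hat u,\hat v)$. Then $\hat z\in\Omega$, $F(\hat u)=0$, and $\|\hat z-z^k\|=O(\rho)$.

If $\Theta$ selects $\mu_i^j$ from a minimum, then $\mu_i^j\le\rho$, and so $\hat\mu_i^j=0$. If it selects $v_i$, then $-g_i(x)\le v_i+\rho\le2\rho$, and so $\hat v_i=0$. Thus $\Theta(\hat z)=0$. By (4.2), $\hat z$ is feasible in (4.1) with some $t=O(1)$, so the optimal value of (4.1) is $O(1)$. The constraints of (4.1), together with (4.2), now give

$$
\|z^{k+1}-z^k\|=O(\rho),\qquad\|\Theta(z^{k+1})\|=O(\rho^2).
$$

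If $a+b\ge0$, then $|\min\{a,b\}|\le\min\{|a|,|b|\}$. Since $z^{k+1}\in\Omega$, it follows that $\|\Psi(z^{k+1})\|\le\|\Theta(z^{k+1})\|$.

Write $\rho_k=\|\Psi(z^k)\|$. We have shown that there exist $C,\varepsilon>0$ such that

$$
\|z^{k+1}-z^k\|\le C\rho_k,\qquad\rho_{k+1}\le C\rho_k^2
\tag{4.3}
$$

whenever $z^k\in\Omega$ and $\|z^k-\bar z\|\le\varepsilon$; the case $\rho_k=0$ is trivial. We may also assume that $\Psi$ is Lipschitz-continuous on this ball with constant $C$.

The remaining step is standard, as in [3]. Take $z^0$ so close to $\bar z$ that $C\rho_0\le1/2$ and $\|z^0-\bar z\|+2C\rho_0\le\varepsilon$. By (4.3) and induction, $\rho_{k+1}\le\rho_k/2$ and all the iterates stay in the ball. Summing the steps shows that they converge to some $z_*$, with $\Psi(z_*)=0$ and $\|z^k-z_*\|\le2C\rho_k$. Finally, $\rho_k\le C\|z^k-z_*\|$, whence

$$
\|z^{k+1}-z_*\|\le2C\rho_{k+1}\le2C^2\rho_k^2\le2C^4\|z^k-z_*\|^2.\qquad∎
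$$
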